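# The Worst-Case Number of Inputs for Fault-Tolerant Strong Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inputs keep a given zero/nonzero/arbitrary structured system strongly structurally controllable when any $r$ columns of its state matrix can be altered. The input pattern is fixed before the faults occur, and one input may act on many states. For a system with $n$ states and $\sigma-n$ links, we show that $O(\sigma\log(2r)/\log n)$ inputs suffice in addition to a zero forcing set. Given that set, a deterministic polynomial-time algorithm finds them. For all $n$, $r$, and $\sigma\ge 3n$, this bound, capped at $n$, is optimal in the worst case up to a constant factor. The lower bound holds even if the only faults are link failures and the input gains can be tuned exactly. Consequently, $o(n)$ extra inputs protect all networks with $O(n)$ links if and only if $r=n^{o(1)}$. We also bound the number of inputs of every individual system from both sides using the propagation time of zero forcing. Finally, for symmetric patterns with a zero forcing set of size $z$, we show that the worst case is $\Theta(rz\log(2n/rz))$ inputs, provided that $r\ge2$, $rz\le n$, and $z\ge\log n\log\log n$.

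**Keywords:** Strong structural controllability, link failures, input design, zero forcing, propagation time

## I. Introduction

Strong structural controllability guarantees that a network is controllable for all values of its unknown weights [2]. In the model of [3], each entry of the system matrices is known to be zero, known to be nonzero, or arbitrary. The guarantee covers every change of the weights within this pattern, but the loss of a single link can destroy it. We ask how many inputs must be added so that it survives any $r$ faults at unknown locations.

Joseph, Moothedath, and Lin [1] introduced the problem of modifying an input pattern to enforce strong structural controllability. They observed that an input *shared* by several states can do more than a *dedicated* input, which acts on one state. Their feasibility bounds show that, without faults, sharing saves at most a factor of two. They left robustness to perturbations of the state matrix for future work.

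Earlier studies of such robustness concern dedicated inputs. The link sets that can be added or deleted for fixed leaders are characterized in [4]. The closest work is on leaky forcing [5], [6], which Abbas [7] showed to describe the leader sets that survive a given number of faults. Dedicated inputs are expensive here, because every state of low degree needs its own. We show that, with faults, sharing can reduce the number of inputs exponentially. Our contributions are the following.

- In Section III, we determine the worst-case number of inputs up to a constant factor, in terms of the numbers of states, links, and faults (Theorem 2). We also show that, for every system, tolerance to $r$ faults is tied to zero forcing in about $n/r$ iterations (Theorem 3).
- In Section IV-A, we give the algorithm that attains the worst-case bound.
- In Section IV-B, we obtain much smaller bounds for small treewidth and for symmetric patterns with small zero forcing sets. They are tight when $r\ge 2$ and the width is between $\log n\log\log n$ and $n/r$ (Theorem 4).

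The proofs borrow from outside control theory. The two-case recursion of our algorithm follows the pebbling argument of Hopcroft, Paul, and Valiant [8]. We combine it with selective families and superimposed codes [9]–[11]. The treewidth bound uses ideas from conflict-free coloring [12] and separator hierarchies [13]. The general lower bound rests on depth-robust graphs [14]–[18].

## II. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$ and $r\ge1$. The function $\log$ has base two, and all implied constants are absolute.

A pattern matrix $\mathcal M$ has entries in $\{0,*,?\}$. Its class $\mathbb P(\mathcal M)$ contains the real matrices that vanish at the $0$ entries and do not vanish at the $*$ entries. A system $(\mathcal A,\mathcal B)$ is strongly structurally controllable if all pairs in $\mathbb P(\mathcal A)\times\mathbb P(\mathcal B)$ are controllable. The pattern $\mathcal Q(\mathcal A)$ is obtained from $\mathcal A$ by changing each diagonal $0$ to $*$ and every other diagonal entry to $?$.

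An off-diagonal entry $\mathcal A_{ij}\ne0$ is a *link* from $j$ to $i$. The *size* of $\mathcal A$ is $n$ plus its number of links. The *graph* of $\mathcal A$ joins two states if there is a link between them in either direction.

A column *forces $i$ in $F\subseteq[n]$* if its restriction to the rows $F$ has a $*$ in row $i$ and zeros elsewhere. One iteration of the *color change rule* removes from the white set $W$ all states that some column forces in $W$. Starting from $[n]$, the rule empties $W$ exactly when every nonempty set has a forcing column. Indeed, a final nonempty white set has none, whereas the first state removed from a set $F$ is forced in $F$. So the test of [3] reads as follows.

**Theorem 1** ([3]). *The system $(\mathcal A,\mathcal B)$ is strongly structurally controllable if and only if every nonempty $F\subseteq[n]$ has a forcing column in $[\mathcal A\;\;\mathcal B]$ and a forcing column in $[\mathcal Q(\mathcal A)\;\;\mathcal B]$.*

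**Definition 1.** A set $V^0$ is a *zero forcing set* if the rule, started from $W=[n]\setminus V^0$, empties $W$ for both $\mathcal A$ and $\mathcal Q(\mathcal A)$. The smallest size of such a set is $Z(\mathcal A)$. If both runs must finish within $T$ iterations, the smallest size is $Z_T(\mathcal A)$.

The number of iterations is known as the propagation time [19]. The number $Z(\mathcal A)$ is called $Z^{\rm joint}$ in [1]. By the feasibility theorem of [1], the least number of inputs without faults lies between $Z(\mathcal A)/2$ and $Z(\mathcal A)$.

## III. Fault-Tolerant Input Design Problem

We prove upper bounds for a strong fault model and lower bounds for a weak one.

**Definition 2.** An input pattern $\mathcal B$ is *$r$-robust* for $\mathcal A$ if $(\mathcal A',\mathcal B)$ is strongly structurally controllable for every pattern $\mathcal A'$ that differs from $\mathcal A$ in at most $r$ columns. The least number of columns of such a $\mathcal B$ is $m_r(\mathcal A)$.

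A real matrix $\boldsymbol B$ *tolerates $r$ link failures* if $(\boldsymbol A',\boldsymbol B)$ is controllable whenever $\boldsymbol A'$ is obtained from a member of $\mathbb P(\mathcal A)$ by setting at most $r$ off-diagonal entries to zero. The least number of columns of such a $\boldsymbol B$ is $\underline m_r(\mathcal A)$.

The first model includes any $r$ link insertions or deletions, and any rewiring of the outgoing links of $r$ states. Clearly,
$$\underline m_r(\mathcal A)\le m_r(\mathcal A)\le n .$$

Suppose that state $i$ has at most $r$ incoming links. If they fail, the $i$th unit vector becomes a left eigenvector, so row $i$ of the input matrix must be nonzero. Hence a pattern of size $\sigma$ needs at least $n-(\sigma-n)/(r+1)$ nonzero input entries, and equally many inputs if they are dedicated. For this reason we count inputs rather than changed entries. Our main result shows how much sharing saves.

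**Theorem 2.**

1. *Every pattern $\mathcal A$ with $n$ states and size at most $\sigma$ satisfies*
$$m_r(\mathcal A)\le Z(\mathcal A)+288\,\frac{\sigma\log(2r)}{\log n}.$$
2. *There is a constant $c>0$ such that, for all $n$, $r$, and $\sigma\ge3n$, some pattern $\mathcal A$ with $n$ states and size at most $\sigma$ has $Z(\mathcal A)=1$ and*
$$\underline m_r(\mathcal A)\ge c\,\min\left\{n,\frac{\sigma\log(2r)}{\log n}\right\}.$$

*Proof.* See Appendix B for the first part and Appendix C for the second. ∎

Two thresholds follow. With $O(n)$ links, $o(n)$ extra inputs always suffice if and only if $r=n^{o(1)}$. With a single fault, they always suffice if and only if the number of links is $o(n\log n)$.

The next result explains what makes an individual system expensive.

**Theorem 3.** *For every pattern $\mathcal A$ with $n$ states and every integer $T\ge1$,*
$$\tfrac12\,Z_{\lfloor n/(r+1)\rfloor}(\mathcal A)\;\le\; m_r(\mathcal A)\;\le\; Z_T(\mathcal A)+O\!\left(Tr\log\left(2+\frac n{Tr}\right)\right).$$
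*In particular, for patterns $\mathcal A_n$ with $n$ states and fault counts $r=r(n)$, the following are equivalent:*

- *$m_{Cr}(\mathcal A_n)=o(n)$ for every fixed integer $C\ge1$;*
- *$Z_{\lfloor\varepsilon n/r\rfloor}(\mathcal A_n)=o(n)$ for every fixed $\varepsilon>0$.*

*Proof.* See Appendix D. ∎

## IV. Input Design Algorithms

The constructions start from any zero forcing set $V^0$. If a strongly structurally controllable system with $m$ inputs is given, we can take the at most $2m$ states that its input columns force in the two runs of the rule. The new columns can then be appended to the given input pattern.

Let $\mathcal M\in\{\mathcal A,\mathcal Q(\mathcal A)\}$ and run the rule from $V^0$. For each $i\notin V^0$, choose a column $\varphi(i)$ that forces $i$ when it is removed. A column forces at most once, so $\varphi$ is injective.

The *dependency graph* $H(\mathcal M)$ has vertex set $[n]\setminus V^0$, and an arc $k\to i$ whenever $k\neq i$ and $\mathcal M_{k,\varphi(i)}\ne0$. Every arc points to a state removed in a later iteration, so the graph is acyclic. We define the size of a graph as its number of vertices plus its number of arcs. The size of $H(\mathcal M)$ is at most that of $\mathcal A$.

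**Definition 3.** Let $F$ be a vertex set of an acyclic graph $H$. A *root* of $F$ is a vertex of $F$ with no in-neighbor in $F$. The set is *$r$-rooted* if it is nonempty and has at most $r$ roots. A family of sets *isolates* $F$ if one of its members meets $F$ in exactly one vertex. The least size of a family isolating all $r$-rooted sets is $\iota_r(H)$.

**Proposition 1.** *Take the singletons of $V^0$ and, for each of the two dependency graphs, a family isolating its $r$-rooted sets. Give $\mathcal B$ one column per set, with $*$ on the set and $0$ elsewhere. Then $\mathcal B$ is $r$-robust. Hence*
$$m_r(\mathcal A)\le|V^0|+\iota_r(H(\mathcal A))+\iota_r(H(\mathcal Q(\mathcal A))).$$

*Proof.* See Appendix A. ∎

For example, let $\mathcal A$ be a directed path, with $*$ on the subdiagonal and $?$ on the diagonal. For $V^0=\{1\}$, the $1$-rooted sets are intervals. Every interval has a unique element divisible by the highest power of two. Grouping the states by the exponent of two gives $m_1(\mathcal A)\le\lfloor\log n\rfloor+2$, whereas $n$ dedicated inputs are needed.

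### A. General Networks

Fix a prime $q$ with $4r\le q\le8r$, put $K=q^2$, and identify $[K]$ with the affine plane $\mathbb F_q^2$. Let $\mathbb L$ consist of all lines in $r$ fixed directions, so that $|\mathbb L|=rq\le K/4$. This family isolates every nonempty set of at most $r$ points: through any one of them pass $r$ lines, and each other point lies on at most one of these.

Algorithm 1 splits the graph into $K$ consecutive parts. If many arcs join different parts, it discards them and treats the parts separately. If few do, it gives their heads dedicated inputs and lets the parts share the remaining inputs.

> **Algorithm 1.** $\operatorname{Isolate}(H,S,\ell)$
>
> **Input:** an acyclic graph $H$ of size $N\le S$, where $\ell\ge1$ and $S$ is a positive multiple of $K^\ell$
>
> 1. If $\ell\le2$, return all singletons.
> 2. Take a topological order $v_1,v_2,\dots$ and set $s_i=\sum_{k\le i}(1+\operatorname{indeg}v_k)$.
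> 3. For $j\in[K]$, set $V_j=\{v_i:(j-1)S/K<s_i\le jS/K\}$ and compute $\operatorname{Isolate}(H[V_j],S/K,\ell-1)$.
> 4. Let $x$ be the number of arcs joining different parts. If $x\ge(N+S)/\ell$, return the union of the $K$ families.
> 5. Otherwise, list the $j$th family as $S_{j,1},\dots,S_{j,t}$, padding with empty sets to the longest length $t$. Return the singletons of the heads of the $x$ arcs, and the sets $\bigcup_{j\in L}S_{j,a}$ for $L\in\mathbb L$ and $a\in[t]$.

**Proposition 2.** *Algorithm 1 runs in time polynomial in $S$. It returns at most $4(N+S)/\ell$ sets, and they isolate every $r$-rooted set of $H$.*

*Proof.* See Appendix B. ∎

### B. Networks with Small Separators

When the graph has small separators, inputs can be shared at every level of a recursive decomposition.

**Theorem 4.** *Let $w\ge1$ be an integer.*

1. *If the graph of $\mathcal A$ has treewidth at most $w$, then*
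$$m_r(\mathcal A)\le Z(\mathcal A)+O\!\left(r\,\big(w+\log n\,\log(2w)\big)\log\left(2+\frac n{rw}\right)\right).$$
2. *The hypothesis of the first part holds if $Z(\mathcal A)\le w$ and the reverse of every link is a link.*
3. *If $r\ge2$ and $rw\le n$, some symmetric pattern with $n$ states and $Z(\mathcal A)\le w$ has*
$$\underline m_r(\mathcal A)\ge\frac{rw}6\log\frac{2n}{rw}.$$

*Proof.* See Appendix E. ∎

Thus, an undirected network that is strongly structurally controllable with $m$ inputs can be made $r$-robust with $O(rm\log^2n)$ inputs. If $w\ge\log n\log\log n$, then $\log n\log(2w)=O(w)$, and the first and third parts agree up to a constant factor.

## V. Conclusion

We determined, up to a constant factor, the worst-case number of inputs that make strong structural controllability robust to $r$ faults in the state matrix. We also related this number to propagation time and to treewidth. The results assume that the inputs themselves do not fail, and the lower-bound patterns use arbitrary entries. Actuator failures, and the exact order in Theorem 4 for $w<\log n\log\log n$, are left open.

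## Appendix A: Proof of Proposition 1

Let $\mathcal A'$ differ from $\mathcal A$ in at most $r$ columns. Then $\mathcal Q(\mathcal A')$ differs from $\mathcal Q(\mathcal A)$ only in those columns. Fix $\mathcal M\in\{\mathcal A,\mathcal Q(\mathcal A)\}$, its altered version $\mathcal M'$, and a nonempty set $F$.

If $F$ meets $V^0$, or is $r$-rooted in $H(\mathcal M)$, a column of $\mathcal B$ forces in $F$. Otherwise, $F$ avoids $V^0$ and has more than $r$ roots. Since $\varphi$ is injective, some root $i$ has an unaltered column $\varphi(i)$. By the definition of the arcs, this column of $\mathcal M'$ forces $i$ in $F$. Theorem 1 completes the proof. ∎

## Appendix B: Proof of Proposition 2 and Theorem 2(1)

We use induction on $\ell$. The case $\ell\le2$ is immediate, so let $\ell\ge3$.

If $V_j=\{v_a,\dots,v_b\}$, then $v_a$ has no in-neighbor in $V_j$. So the size $N_j$ of $H[V_j]$ is at most $1+s_b-s_a\le S/K$, and the recursive calls are valid. Also, $\sum_jN_j=N-x$. Let $F$ be $r$-rooted.

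*Step 4.* Let $V_j$ be the first part that $F$ meets. All roots of $F\cap V_j$ are roots of $F$, so the $j$th family isolates $F$. The number of sets is at most
$$\sum_{j}\frac{4(N_j+S/K)}{\ell-1}=\frac{4(N+S-x)}{\ell-1}\le\frac{4(N+S)}\ell .$$

*Step 5.* If $F$ contains the head of an arc between parts, a singleton isolates it. Otherwise, the roots of every $F\cap V_j$ are roots of $F$. So $F$ meets at most $r$ parts, each in an $r$-rooted set. Some line $L\in\mathbb L$ contains the index $j$ of exactly one of these parts, and some $S_{j,a}$ meets $F$ exactly once. The set indexed by $(L,a)$ therefore isolates $F$.

By induction, $t\le8S/(K(\ell-1))$. Since $\ell\ge3$, the number of sets is at most
$$x+\frac K4\,t\le\frac{N+S}\ell+\frac{2S}{\ell-1}\le\frac{4(N+S)}{\ell}.$$
The recursion has $O(K^\ell)=O(S)$ calls, each taking polynomial time. This proves Proposition 2.

Now let $H$ have size at most $\sigma$, where $\sigma\ge n$, and note that $\log K\le6\log(2r)$. If $\sigma\ge K$, take $\ell=\lfloor\log\sigma/\log K\rfloor$ and $S=K^\ell\lceil\sigma/K^\ell\rceil\le2\sigma$. Then
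$$\iota_r(H)\le\frac{12\sigma}\ell\le\frac{24\sigma\log K}{\log\sigma}\le144\,\frac{\sigma\log(2r)}{\log n}.$$
If $\sigma<K$, the singletons satisfy the final bound. Applying this to both graphs in Proposition 1 proves Theorem 2(1). ∎

## Appendix C: Proof of Theorem 2(2)

Call a nonempty set $F$ *exposed* if, for every real vector $\boldsymbol y$ with support exactly $F$, some member of $\mathbb P(\mathcal A)$ can be turned by at most $r$ link failures into a matrix $\boldsymbol A'$ with $\boldsymbol y^{\mathsf T}\boldsymbol A'=0$. Write $\boldsymbol B_F$ for the rows of $\boldsymbol B$ indexed by $F$.

**Lemma 1.** *If $\boldsymbol B$ tolerates $r$ link failures and $F$ is exposed, then $\operatorname{rank}\boldsymbol B_{F\setminus\{v\}}<\operatorname{rank}\boldsymbol B_F$ for some $v\in F$.*

*Proof.* Otherwise, every row of $\boldsymbol B_F$ is a combination of the others, so the left kernel of $\boldsymbol B_F$ lies in no coordinate hyperplane. It therefore contains a vector of full support. Extending it by zeros gives $\boldsymbol y\ne0$ with $\boldsymbol y^{\mathsf T}[\boldsymbol A'\;\;\boldsymbol B]=0$ for an admissible $\boldsymbol A'$. This contradicts controllability. ∎

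We also need graphs that keep a long path after many deletions. The tradeoff below is the one suggested by Valiant's depth reduction [15]. The published constructions [14], [16]–[18] do not give it for all intermediate $r$, so we include a proof at the end of this appendix.

**Lemma 2.** *There are constants $C_0,p_0$ such that, for all $p\ge p_0$ and $r\ge1$, some acyclic graph with $p$ vertices and at most $C_0p\,(1+\log p/\log(2r))$ arcs has the following property. Deleting any set of at most $p/32$ vertices leaves a path with more than $p/(r+1)$ vertices.*

*Proof of Theorem 2(2).* Let $p=\lfloor c_1\min\{n,\sigma\log(2r)/\log n\}\rfloor$. For a small constant $c_1>0$, we have $p\le n-1$, and the graph $H$ of Lemma 2 has at most $C_0c_1(n+\sigma)\le\sigma/3$ arcs. If $p<p_0$, the directed path and the trivial bound $\underline m_r\ge1$ suffice.

Otherwise, number the vertices of $H$ as $2,\dots,p+1$ in topological order. Define $\mathcal A$ by
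$$\mathcal A_{i,i-1}=*\ \ (2\le i\le n),\qquad \mathcal A_{ii}=\;?\ \ (i\in[n]),\qquad \mathcal A_{k,i-1}=\;?\ \text{ for each arc }k\to i,$$
with zeros elsewhere. Its size is at most $2n+\sigma/3\le\sigma$. It is upper Hessenberg with $*$ on the subdiagonal, and $\mathcal Q(\mathcal A)=\mathcal A$. So $\{1\}$ is a zero forcing set and $Z(\mathcal A)=1$.

Every $r$-rooted set $F$ of $H$ is exposed. Given $\boldsymbol y$, set all $*$ entries to $1$ and let entry $(i,i-1)$ fail for each root $i$. For every other $i\in F$, choose an in-neighbor $k\in F$ and set entry $(k,i-1)$ to $-y_i/y_k$. Set the remaining $?$ entries to zero. Then $\boldsymbol y^{\mathsf T}\boldsymbol A'=0$.

Let $\boldsymbol B$ have $m$ columns and tolerate $r$ link failures. Start with $F=V(H)$ and repeat the following until $F$ is empty.

- If $F$ has at most $r$ roots, delete the vertex given by Lemma 1 and put it in a set $R$.
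- Otherwise, delete all roots of $F$.

The first step lowers $\operatorname{rank}\boldsymbol B_F$, so $|R|\le m$. The second occurs at most $p/(r+1)$ times. The vertices of a path in $H-R$ are deleted in strictly increasing steps of the second kind. Hence $H-R$ has no path with more than $p/(r+1)$ vertices, and Lemma 2 gives $m>p/32$. ∎

The proof of Lemma 2 uses a bound on weighted inversions.

**Lemma 3.** *Let $G\subseteq[b]$ have at least $7b/8$ elements, and let $g:G\to\mathbb R$ take at most $D\le b/2$ values. Then*
$$\Phi:=\sum_{\substack{i,j\in G,\ i<j\\ g(i)\ge g(j)}}\frac1{j-i}\;\ge\;\frac b{24}\ln\frac b{2D}.$$

*Proof.* For a set $U=\{u_1<\dots<u_t\}$ of reals, define
$$f^-(x)=\sum_{u_a<x}\frac1{x-u_a},\qquad f^+(x)=\sum_{u_a>x}\frac1{u_a-x},\qquad f=\min\{f^-,f^+\}.$$
We first show that
$$\int_{u_1}^{u_t}f(x)\,dx=t\ln t.\tag{1}$$
Let $P(x)=\prod_a(x-u_a)$, and let $c_i\in(u_i,u_{i+1})$ be the zeros of $P'$. Since $P'/P=f^--f^+$, we have $f=f^+$ on $(u_i,c_i)$ and $f=f^-$ on $(c_i,u_{i+1})$. So the integral equals
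$$\sum_{i=1}^{t-1}\left(\sum_{a>i}\ln\frac{u_a-u_i}{u_a-c_i}+\sum_{a\le i}\ln\frac{u_{i+1}-u_a}{c_i-u_a}\right)=\ln\frac{\prod_a|P'(u_a)|}{\prod_a\prod_i|u_a-c_i|}.$$
As $|P'(u_a)|=t\prod_i|u_a-c_i|$, we obtain (1).

Following the idea of good vertices in [14], call $i\in[b]$ *regular* if every subinterval of $[b]$ containing $i$ has at least half its elements in $G$. Regular points lie in $G$. The other points are covered by intervals violating this condition, and a minimal subcover covers each point at most twice. So there are at most $4(b-|G|)\le b/2$ of them.

Relabel $G$ by the ranks $1,\dots,|G|$. If $i$ is regular and $j\in G$ has rank distance $d\ge1$ from $i$, then $|j-i|\le2d+1\le3d$.

Call a pair counted in $\Phi$ an *inversion*. Let $U$ be the set of ranks of the regular points with one given value of $g$. For a rank $v$, let $\gamma_U(v)$ be the sum of $1/|u-v|$ over the $u\in U\setminus\{v\}$ forming an inversion with $v$. We claim that $f(x)\le2\gamma_U(v)$ whenever $0<|x-v|\le1/2$. We use $|x-u|\ge|v-u|/2$ for integers $u\ne v$.

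- If $v\notin U$, it forms inversions with all earlier points of $U$ or with all later ones. So $f(x)\le2f(v)\le2\gamma_U(v)$.
- If $v\in U$, then $\gamma_U(v)=f^-(v)+f^+(v)$. Moreover, $f(x)\le2f^+(v)$ for $x>v$, and $f(x)\le2f^-(v)$ for $x<v$.

Thus (1) gives $|U|\ln|U|\le2\sum_v\gamma_U(v)$. On summing over $U$, each inversion is counted at most twice, with at most three times its weight in $\Phi$. By convexity,
$$12\,\Phi\ge\sum_U|U|\ln|U|\ge\frac b2\ln\frac b{2D}.\qquad∎$$

*Proof of Lemma 2.* Put $k=\lceil\ln r\rceil$, and fix $r_0$ so that $\ln(r/(16k))\ge k/2$ for all $r\ge r_0$.

Alwen, Blocki, and Pietrzak [17, Theorem 4.1] construct, for each fixed $\varepsilon>0$, acyclic graphs on $p$ vertices with indegree $O(\log p)$ in which any $a$ deletions leave a path of length $d$ whenever $a+d\le(1-\varepsilon)p$. With $\varepsilon=1/4$, this settles $r<r_0$. For $r\ge p$, the graph without arcs works. So assume $r_0\le r<p$.

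*Construction.* Set
$$\lambda=\lceil\ln p\rceil,\qquad \Delta=\lceil\lambda/k\rceil,\qquad s=k\Delta\in[\lambda,2\lambda],\qquad b=\lfloor p/s\rfloor\ge\frac p{2s}.$$
Form blocks $X_1,\dots,X_b$ of $s$ vertices and leave the other vertices isolated. Split each block into $k$ transitive tournaments on $\Delta$ vertices. For $i<j$, add each arc from $X_i$ to $X_j$ independently with probability $\kappa/(ks(j-i))$, where $\kappa=15360$. This is at most one for large $p_0$.

The expected number of arcs is $O(p\lambda/k)$. By Markov's inequality, the required arc bound holds with probability at least $1/2$.

*Consequences of a short depth.* Suppose that deleting at most $p/32$ vertices leaves no path with more than $p/(r+1)$ vertices. For a surviving vertex $v$, let $h(v)$ be the number of vertices on a longest surviving path ending at $v$. Then $h$ increases strictly along arcs. Let $G$ index the blocks with at least $s/2$ survivors. We have $b-|G|\le p/(16s)\le b/8$.

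For $i\in G$, sort the survivors of $X_i$ by $h$. Let $X_i^-$ and $X_i^+$ be the first and last $\lceil s/8\rceil$ of them. At least $s/4$ survivors have values in $[\max h(X_i^-),\min h(X_i^+)]$. Each value occurs at most once per tournament, so this interval contains at least $\Delta/4$ integers. Choose a multiple $g(i)$ of $\lceil\Delta/4\rceil$ in it.

The function $g$ takes at most $4p/(r\Delta)\le8bk/r$ values. Lemma 3 gives
$$\Phi\ge\frac b{24}\ln\frac r{16k}\ge\frac{bk}{48}.$$
Moreover, if $i<j$ and $g(i)\ge g(j)$, there is no arc from $X_i^+$ to $X_j^-$.

*Union bound.* There are at most $2^b4^{bs}p^b\le e^{4bs}$ choices of $G$, the sets $X_i^\pm$, and $g$. For a fixed choice with $\Phi\ge bk/48$, all the forbidden arcs are absent with probability at most
$$\exp\left(-\frac{s^2}{64}\cdot\frac{\kappa}{ks}\,\Phi\right)\le e^{-5bs}.$$
So the path property fails with probability at most $e^{-bs}<1/2$, and a graph with both properties exists. ∎

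## Appendix D: Proof of Theorem 3

We need the following lemma. For $\beta=1$, it is the classical bound on selective families [9], [10], and the proof is the usual one.

**Lemma 4.** *Let a set be partitioned into $N$ cells of at most $\beta$ elements. Some family of $O\big(r\beta+r\log(2\beta)\log(2+N/r)\big)$ subsets isolates every nonempty subset that meets at most $r$ cells.*

*Proof.* For each power of two $t<2r\beta$, consider the $\nu_t$ such subsets $X$ with $t/2<|X|\le t$. A random set containing each element independently with probability $1/(2t)$ meets $X$ exactly once with probability at least $1/8$. By the union bound, $O(1+\ln\nu_t)$ sets isolate all of them. Further,
$$\nu_t\le\left(\frac{e(N+r)\beta}t\right)^t\ \ (t\le r),\qquad \nu_t\le\left(\frac{e(N+r)}r\right)^r\left(\frac{2er\beta}t\right)^t\ \ (t>r).$$
The values $t\le r$ contribute $O(r\log(2\beta)+r\log(2+N/r))$ sets. The $O(\log(2\beta))$ values $t>r$ contribute $O(r\log(2\beta)\log(2+N/r)+r\beta)$ sets. ∎

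*Upper bound.* Choose $V^0$ attaining $Z_T(\mathcal A)$. Partition each dependency graph into $T$ layers according to the iteration of removal, with sizes $n_1,\dots,n_T$. In the first layer met by an $r$-rooted set $F$, all vertices of $F$ are roots, so there are at most $r$ of them. Apply Lemma 4 with $\beta=1$ in each layer. By concavity,
$$\sum_{t=1}^T r\log(2+n_t/r)\le Tr\log\left(2+\frac n{Tr}\right),$$
and Proposition 1 gives the bound.

*Lower bound.* Let $\mathcal B$ be $r$-robust with $m$ columns, and fix $\mathcal M\in\{\mathcal A,\mathcal Q(\mathcal A)\}$. Start with $W=[n]$ and repeat the following until $W$ is empty.

- If more than $r$ columns of $\mathcal M$ force in $W$, perform one iteration of the color change rule for $\mathcal M$.
- Otherwise, consider the fault that fills the corresponding columns of $\mathcal A$ with $?$ entries. No column of the altered $\mathcal M$ forces in $W$. By Theorem 1, a column of $\mathcal B$ forces some $v$ in $W$. Move $v$ from $W$ to a set $R$.

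A column that has been used is zero on all later white sets. So $|R|\le m$, and the first step occurs at most $n/(r+1)$ times.

If a column forces $i$ in $W$, it also forces $i$ in every subset of $W$ containing $i$. By induction, the rule started from $[n]\setminus R$ finishes within $\lfloor n/(r+1)\rfloor$ iterations. The union of the two sets $R$ has at most $2m$ elements, which proves the bound.

*Equivalence.* Given $\varepsilon$, apply the lower bound with $Cr$ faults, where $C\ge1/\varepsilon$. Conversely, the second condition forces $T=\lfloor\varepsilon n/r\rfloor\ge1$ for large $n$, because $Z_0=n$. The upper bound then gives
$$m_{Cr}(\mathcal A_n)\le o(n)+O\big(C\varepsilon\log(2+1/(C\varepsilon))\big)\,n.$$
Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

*Part 1.* Take a tree decomposition of the graph of $\mathcal A$ with bags of size at most $w+1$. Add each $i\notin V^0$ to all bags containing $\varphi(i)$. Since $i$ is equal or adjacent to $\varphi(i)$, the bags containing $i$ still form a subtree. For an arc $k\to i$, the state $k$ is equal or adjacent to $\varphi(i)$, so some bag now contains both $k$ and $i$. Hence each dependency graph $H$, with directions ignored, has a decomposition with bags of size at most $\beta=2(w+1)$.

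We use a standard fact. From any $t$-vertex subgraph, one can delete at most $(a-1)\beta$ vertices so that all components have at most $t/a$ vertices. To see this, root the decomposition and repeatedly take a lowest node whose subtree contains more than $t/a$ remaining vertices. Delete its bag and set the rest of these vertices aside. This can happen at most $a-1$ times.

Apply the fact to $H$ with $a=r$, and call the deleted set level $0$. To form each later level, delete one *cell* from every remaining component. The cell is the whole component if that has at most $\beta$ vertices, and otherwise the set given by the fact with $a=2$. There are $O(\log(2+n/(rw)))$ levels.

Use singletons on level $0$ and Lemma 4 on each later level. An $r$-rooted set $F$ induces at most $r$ components, since each contains a root. If $F$ meets level $0$, a singleton isolates it. If it first meets level $j\ge1$, it meets at most $r$ cells of that level, and the family of that level isolates it. Proposition 1 gives the bound.

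*Part 2.* This adapts the pathwidth bound of [20]. Run the rule for $\mathcal Q(\mathcal A)$ from a zero forcing set $V^0$, one force at a time. The diagonal has no $0$ entry. So, after column $j$ is used, neither $j$ nor any neighbor of $j$ is white.

Call a nonwhite state *active* if its column is unused. There are always exactly $|V^0|$ active states. Take $V^0$ as the first bag and, for each force, take the states active just before it together with the forced state. Each state lies in consecutive bags. When a state is forced, all its nonwhite neighbors are still active, so every edge lies in a bag. This is a path decomposition of width at most $|V^0|$.

*Part 3.* Let $\mathcal A_{ij}$ be $?$ if $|i-j|<w$, $*$ if $|i-j|=w$, and $0$ otherwise. Then $\mathcal Q(\mathcal A)=\mathcal A$, and $[w]$ is a zero forcing set.

Call a set a *chain* if its consecutive elements differ by less than $2w$, and put $\rho=\lfloor r/2\rfloor$. A nonempty union $F$ of at most $\rho$ chains is exposed. Indeed, fix $\boldsymbol y$ with support $F$. If column $j$ has a $?$ in a row of $F$, that entry can be chosen to make the column orthogonal to $\boldsymbol y$. Otherwise, the nonzero entries of the column meet $F$ only in row $j-w$, which then ends a chain, or in row $j+w$, which then begins one. We let these entries fail. There are at most $2\rho\le r$ of them in total.

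Let $J=\lfloor\log(n/(\rho w))\rfloor$ and $a=\lceil w/2\rceil$. Choose $\rho$ disjoint regions in $[n]$, each made of $2^J$ consecutive segments of length $w$, and let $F$ be their union. Given $\boldsymbol B$ that tolerates $r$ link failures, repeatedly delete from $F$ the vertex supplied by Lemma 1, and call it a *hole*. Each time a region receives $a$ new holes, replace it by a half containing at most half of its holes. If it is a single segment, discard it instead.

By induction, a region has at most $a-1$ holes after each halving. So it has at most $2a-2<w$ holes before any deletion. Thus $F$ meets each of its segments and forms a chain in it. Hence $F$ remains exposed until all regions are discarded.

Each region receives $a(J+1)$ holes, and every hole lowers $\operatorname{rank}\boldsymbol B_F$. Therefore,
$$\underline m_r(\mathcal A)\ge\rho\,a\,(J+1)\ge\frac r3\cdot\frac w2\cdot\log\frac{2n}{rw}.\qquad∎$$
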